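# TWO-SIDED BERRY–ESSEEN BOUNDS FOR FINITE POPULATION STUDENT'S STATISTIC

Claude

*Autonomous unpublished manuscript*

A simple random sample of size $N$ is drawn without replacement from a centered, nonconstant population of size $n$. We bound from above and from below the Kolmogorov distance between the Studentized mean and the normal law. Both bounds have absolute constants and use the same functional $D$ of truncated moments. They match up to an additive term which reflects the discreteness of the population, and which is $O(1/\min\{N,n-N\})$ under a Cramér-type condition. The upper bound sharpens that of Bloznelis (1999). If $\min\{N,n-N\}\to\infty$, then $D\to0$ is necessary and sufficient for asymptotic normality.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Berry–Esseen bound, exact rate of convergence, finite population, Student statistic, self-normalized sum.

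**1. Introduction and results.** Consider real numbers $x_1,\dots,x_n$ with $\sum x_j=0$ and $\sigma^2=n^{-1}\sum x_j^2>0$. Draw from them, without replacement, a simple random sample $X_1,\dots,X_N$, where $1\le N<n$. Student's statistic is

$$\mathbf t=\overline X/\hat\sigma,\qquad \overline X=N^{-1}\sum_{i=1}^N X_i,\qquad \hat\sigma^2=N^{-1}\sum_{i=1}^N(X_i-\overline X)^2,$$

with the value $0$ when $\hat\sigma=0$. Put $p=N/n$, $q=1-p$ and $w^2=npq$, so that $w^2$ is of order $\min\{N,n-N\}$. We study

$$\delta_N=\sup_x\big|\mathbf P\{T<x\}-\Phi(x)\big|,\qquad T=\sqrt{N/q}\;\mathbf t,$$

where $\Phi$ is the standard normal distribution function. Bloznelis (1999) proved that $\delta_N\le c\,\mathbf E|X_1|^3/(w\sigma^3)$, together with a finer bound recalled below. Our aim is to determine the order of $\delta_N$ for each individual population, up to a term caused by its discreteness.

We use the truncation level of that paper,

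$$b=\sup\{u\ge0:\ w^2\,\mathbf EX_1^2\mathbb I_{|X_1|\le u}\ge u^2\}.$$

For $b>0$ put $U=X_1/b$ and $Y=U\mathbb I_{|U|\le1}$. Then $w^2\mathbf EY^2=1$. Define

$$D_0=N\,\mathbf E\min\{1,qU^2\}\mathbb I_{|U|>1},\quad D_1=w^2|\mathbf EY|,\quad D_3=w^2|\mathbf EY^3|,\quad D_4=w^2\mathbf EY^4,$$

$$D=\min\{1,\ D_0+D_1+D_3+D_4\}.$$

The discreteness of the population is measured by the number $\tau$, where

$$\tau^{-1}=\inf\{t\ge4:\ \rho(t)<t\},\qquad \rho(t)=w^2\big(1-|\mathbf Ee^{itU}|\big).$$

For $b=0$ put $D=1$ and $\tau=1/4$.

THEOREM 1.1. *There is an absolute constant $c$ such that, for every population as above and every $1\le N<n$,*

$$\delta_N\le c\,(D+\tau), \tag{1.1}$$

$$D\le c\,(\delta_N+w^{-2}). \tag{1.2}$$

We write $A\ll B$ for $A\le cB$, and $A\asymp B$ for $A\ll B\ll A$. The constants are absolute unless stated otherwise. We shall see that

$$w^{-2}\le2D,\qquad w^{-2}\le8\tau,\qquad \tau\le8\sqrt D. \tag{1.3}$$

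Hence $\delta_N+\tau\asymp D+\tau$. The constant in (1.2) comes from a compactness argument and is not explicit. We do not claim that $\tau$ is in general a lower bound for $\delta_N$.

The sharpest result of Bloznelis (1999), his Theorem 2.1, states that $\delta_N\ll\mathcal B$ for $b>0$, where

$$\mathcal B=w^2\mathbf P\{|U|>1\}+D_1+\mu+\mathbb I_{p>q}\,w^2\mathbf EU^2\mathbb I_{|U|>1},\qquad \mu=w^2\mathbf E|Y|^3.$$

Inequality (1.1) contains this result, because

$$D+\tau\ll\mathcal B. \tag{1.4}$$

While $\mathcal B\ge\mu\ge w^{-1}$ for every population, $D+\tau$ can be of order $w^{-2}$. For instance, if $\max|x_j|\le\sigma w$, then $b=\sigma w$ and

$$D=\min\Big\{1,\ \frac{|\mathbf EX_1^3|}{w\sigma^3}+\frac{\mathbf EX_1^4}{w^2\sigma^4}\Big\}.$$

Next consider a sequence of populations and sample sizes; its index is suppressed. The condition of Erdős and Rényi (1959) is

$$\sigma^{-2}\,\mathbf EX_1^2\mathbb I_{|X_1|>\varepsilon\sigma w}\to0\qquad\text{for every }\varepsilon>0. \tag{1.5}$$

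Bloznelis (1999) showed that (1.5) is sufficient for the asymptotic normality of $T$, and that it is not necessary. Theorem 1.1 supplies the exact criterion.

THEOREM 1.2. *Assume that $\min\{N,n-N\}\to\infty$. Then $T$ converges in distribution to the standard normal law if and only if $D\to0$. If in addition $\liminf p>0$, this happens if and only if* (1.5) *holds.*

A condition of Cramér's type makes the term $\tau$ explicit.

COROLLARY 1.3. *Let $b>0$ and $a=b/w$. Assume that, for some $0<\eta\le1$ and $s_0>0$,*

$$1-|\mathbf E\exp\{isX_1/a\}|\ge\eta\min\{1,s^2\},\qquad 0\le s\le s_0. \tag{1.6}$$

*Then $\delta_N\ll\eta^{-2}D+(s_0w)^{-1}$. Moreover, with constants depending only on $\eta$:*

(i) *if $s_0=\eta w$, then $\delta_N+w^{-2}\asymp D$;*

(ii) *if all differences $x_i-x_j$ are integer multiples of $h>0$ and $s_0=\eta a/h$, then $\delta_N+w^{-2}\asymp\min\{1,D+h/b\}$.*

EXAMPLE. Fix $2<\alpha<4$, let $n=2k$, and let the population consist of the numbers $\pm(k/j)^{1/\alpha}$, $1\le j\le k$. For all sufficiently large $N\le n/2$,

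$$\delta_N\asymp N^{-1}\min\{N^{1/2},n^{1/\alpha}\}^{4-\alpha}, \tag{1.7}$$

with constants depending on $\alpha$. For $\alpha>3$ this is $o(N^{-1/2})$, whereas $\mathcal B\ge N^{-1/2}$.

REMARK. Neither additive term in Theorem 1.1 can be omitted. If $x_j=\pm1$ and $w$ is large, then $D=w^{-2}$, while $\delta_N\asymp w^{-1}$ by Corollary 1.3(ii). If $x_j=\Phi^{-1}(j/(n+1))$ and $N=n-1$, then $D=1$. In this case $T$ is asymptotically equivalent to minus the omitted value, so $\delta_N\to0$.

For independent observations with a common law, the Berry–Esseen bound for Student's statistic is due to Bentkus and Götze (1996), and the criterion of asymptotic normality to Giné, Götze and Mason (1997). The result closest to ours is that of Hall and Wang (2004). For a fixed law in the domain of attraction of the normal law, they found the exact rate up to terms of order $N^{-1/2}$, or $N^{-1}$ under Cramér's condition. Our $D$ is a finite population counterpart of their functional, and we obtain the lower bound from a leading term, as they do and as Hall (1982) does for sums. In Theorem 1.1, however, neither a domain of attraction nor a sampling fraction is fixed, and the constants do not depend on the population. Normal limits of self-normalized independent triangular arrays were studied by Mason (2005) and characterized in general by Li, Liu, Shao, Shi and Xu (2026).

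For finite populations, Hájek (1960) proved the necessity of (1.5) for the standardized sum, and Höglund (1978) proved the corresponding Berry–Esseen bound. Babu and Singh (1985) and Bloznelis and Götze (2002) constructed Edgeworth expansions under moment and smoothness assumptions. Hu, Robinson and Wang (2007) bounded the relative error in the tails of $T$ in terms of $\mathbf E|X_1|^3/(w\sigma^3)$. Chen, Kiesel and Woody (2026) described the limits of Studentized statistics in randomized experiments when a few units dominate and the allocation fraction has a limit in $(0,1)$. We know of no earlier version of (1.2) or of Theorem 1.2.

**2. Proofs.** We first state Theorem 2.1, the version of Theorem 1.1 for the self-normalized sum, and deduce from it the results of Section 1. We then prove it using three lemmas, which are established in Section 3.

A ratio with vanishing denominator is read as $0$, and $Z$ is a standard normal variable. Put

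$$R=\frac{X_1+\dots+X_N}{\sqrt{q(X_1^2+\dots+X_N^2)}},\qquad \delta_N'=\sup_x|\mathbf P\{R<x\}-\Phi(x)|.$$

THEOREM 2.1. *We have $\delta_N'\ll D+\tau$ and $D\ll\delta_N'+w^{-2}$.*

We record some elementary facts. Always $w^2\ge1/2$. For $b>0$, the Cauchy–Schwarz inequality and the definition of $D_0$ give

$$w^{-2}\le D_4,\qquad D_3\le\mu\le D_4^{1/2},\qquad w^2\mathbf P\{|U|>1\}\le D_0. \tag{2.1}$$

For any real random variable $V$,

$$1-|\mathbf Ee^{iV}|=\tfrac12\min_\theta\mathbf E|e^{iV}-e^{i\theta}|^2. \tag{2.2}$$

PROOF OF (1.3) AND (1.4). The first inequality of (1.3) follows from (2.1). The second holds because $\rho\le w^2$, so that $\tau^{-1}\le\max\{4,w^2\}$.

Let $D\le1/10$ and let $Y'$ be an independent copy of $Y$. Use $1-|z|\ge(1-|z|^2)/2$ and $1-\cos v\ge v^2/2-|v|^3/6$. For $t>0$ we get

$$\rho(t)\ge\frac{w^2}2\mathbf E\big(1-\cos t(Y-Y')\big)-2D_0\ge\frac{t^2}2\Big(1-\frac{D_1^2}{w^2}\Big)-\frac23t^3\mu-\frac15.$$

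Since $D_1^2w^{-2}\le D^3$, it follows that

$$\rho(t)\ge0.4t^2-0.2\ge t\qquad\text{for }4\le t\le(8\mu)^{-1}. \tag{2.3}$$

Thus $\tau\le8\mu\le8\sqrt D$. If $D>1/10$, then $\tau\le1/4\le3D$. This proves (1.3).

Finally, $D_0\le2w^2\mathbf P\{|U|>1\}$ for $p\le q$, while always $D_0\le w^2\mathbf EU^2\mathbb I_{|U|>1}$ and $D_3+D_4\le2\mu$. Hence $D\le2\mathcal B$, and (1.4) follows. $\square$

PROOF OF THEOREM 1.1. On $\{\hat\sigma>0\}$ we have $T=R(1-qR^2/N)^{-1/2}$. There the events $\{T<x\}$ and $\{R<x'\}$ coincide, where $x'=x(1+qx^2/N)^{-1/2}$. The map $x\mapsto x'$ is increasing, its range has normal measure at least $1-q/N$, and $|\Phi(x)-\Phi(x')|\ll q/N\le w^{-2}$.

On $\{\hat\sigma=0\}$ we have $T=0$ and $R\in\{0,\pm\sqrt{N/q}\}$. So this event has probability at most $\min\{2\delta_N,6\delta_N'\}$. Consequently,

$$\delta_N+w^{-2}\asymp\delta_N'+w^{-2}. \tag{2.4}$$

Now apply Theorem 2.1 and (1.3). $\square$

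PROOF OF THEOREM 1.2. The first assertion follows from Theorem 1.1 and $\tau\le8\sqrt D$. The sufficiency of (1.5) is Corollary 1.3 of Bloznelis (1999).

Conversely, let $D\to0$ and $\liminf p>0$. Eventually $qx_j^2<b^2$ whenever $|x_j|>b$, and so $D_0=w^2\mathbf EU^2\mathbb I_{|U|>1}=\sigma^2w^2/b^2-1$. Hence $b/(\sigma w)\to1$. As $w^2\mathbf EU^2\mathbb I_{|U|>\varepsilon}\le D_0+\varepsilon^{-2}D_4\to0$, we obtain (1.5). $\square$

PROOF OF COROLLARY 1.3. For the first assertion we may assume $D\le\eta^2/64$, so that $8\mu\le\eta$. By (2.3), $\rho(t)\ge t$ for $4\le t\le1/\eta$. By (1.6), $\rho(t)\ge\eta\min\{w^2,t^2\}\ge t$ for $1/\eta\le t\le\min\{s_0w,\eta w^2\}$. Therefore $\tau\le(s_0w)^{-1}+2D/\eta$. This gives the first assertion, part (i), and the upper bound in (ii).

By (1.2) and (2.4), it remains to show that $\min\{1,h/b\}\ll\delta_N'+D$ in case (ii). We may assume $D\le1/10$. The sum of the sample lies in a translate of $h\mathbb Z$, so it avoids one of the intervals $(0,h/2)$ and $(-h/2,0)$, say the first. Then $0<R<h/(4b)$ implies $q\sum X_i^2>4b^2$. This event has probability $O(D)$, by (2.5)–(2.7) below. Hence $\Phi(h/(4b))-1/2\ll\delta_N'+D$. $\square$

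PROOF OF (1.7). Here constants depend on $\alpha$. We have $|X_1|\ge1$, $\mathbf P\{|X_1|>v\}\le v^{-\alpha}$ and $\sigma\asymp1$. It follows that $1/2\le a\le\sigma$ for large $N$.

By symmetry, $D_1=D_3=0$. Summation gives $\mathbf EX_1^4\mathbb I_{|X_1|\le b}\asymp\min\{b,n^{1/\alpha}\}^{4-\alpha}$, and $D_0\le Nb^{-\alpha}\mathbb I_{b<k^{1/\alpha}}\ll D_4$. So $D$ has the order stated in (1.7), and $w^{-2}=o(D)$.

The points $x_j=(k/j)^{1/\alpha}$, $k/2\le j\le k$, have consecutive gaps of order $1/n$. Let $c'$ be small and $0<s\le c'n$. With $l=\lfloor c'n/\max\{1,s\}\rfloor$,

$$|e^{isx_j/a}-e^{isx_{j+l}/a}|\gg\min\{1,s\},\qquad k/2\le j\le3k/4.$$

By (2.2), condition (1.6) holds with $s_0=c'n$ and some $\eta=\eta(\alpha)$. As $n\ge w$, Corollary 1.3(i) applies. $\square$

We now prepare the proof of Theorem 2.1. Assume $D\le1/10$, and let $\nu_j$ be the indicator that unit $j$ is sampled. Put

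$$u_j=x_j/b,\qquad y_j=u_j\mathbb I_{|u_j|\le1},\qquad J=\{j:|u_j|>1\},\qquad p_*=\min\{p,q\},$$

$$S=\sum_jy_j(\nu_j-p),\qquad Q=q\sum_jy_j^2(\nu_j-p).$$

Thus $pq\sum y_j^2=1$ and $1+Q=q\sum y_j^2\nu_j$. For any real $a_j$, the variance of $\sum a_j\nu_j$ is at most $2pq\sum a_j^2$. In particular,

$$\mathbf EQ^2\le2D. \tag{2.5}$$

The units of $J$ are treated in two ways.

- If $p\le q$, call $j\in J$ *exceptional* when it is sampled. Put $m=p\sum y_j$ and $\gamma=0$.
- If $p>q$, call $j\in J$ *exceptional* when it is not sampled. Put $m=p\sum y_j+\sum_Ju_j=-q\sum y_j$ and $\gamma=q\sum_Ju_j^2$.

Each $j\in J$ is exceptional with probability $p_*$. In the second case $D_0\le1/10$ forces $qu_j^2<1$ on $J$, so that $\gamma=D_0/p$. Hence, in both cases,

$$p_*|J|\le2D_0,\qquad 0\le\gamma\le2D_0,\qquad D_1\le|m|\le2D_1. \tag{2.6}$$

When no unit is exceptional,

$$q\sum_{i=1}^NX_i^2=b^2(1+\gamma+Q),\qquad R=R_0:=\frac{S+m}{\sqrt{1+\gamma+Q}}. \tag{2.7}$$

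For complex $z$ and real $s$, write

$$M(z,s)=\mathbf E\exp\{zS+isQ\},\qquad r=1+|z|+|s|.$$

Let $\varepsilon$ be a Bernoulli$(p)$ variable independent of $Z$, and let $M_j(t,s)$ be the characteristic function of

$$(S_j,Q_j)=\Big(\sqrt{1-pqy_j^2}\,Z+y_j(\varepsilon-p),\ \ qy_j^2(\varepsilon-p)\Big).$$

LEMMA 2.1. *Let $D\le1/10$ and $c_1=24^{-2}$. If $\operatorname{Re}z\in\{0,1\}$ and $r^4D\le c_1$, then*

$$M(z,s)=e^{z^2/2}\big(1+O(r^4D)\big). \tag{2.8}$$

*For all real $t$ and $s$, with $r=1+|t|+|s|$,*

$$\Big|M(it,s)-e^{-t^2/2}-\sum_j\big(M_j(t,s)-e^{-t^2/2}\big)\Big|\ll r^8(D^{3/2}+w^{-2}), \tag{2.9}$$

$$|M(1+it,s)|\ll\exp\{-(\rho(t)-s^2D)/12\}. \tag{2.10}$$

LEMMA 2.2. *If $w\to\infty$ and $\delta_N'\to0$ along a sequence of populations, then $D\to0$.*

The last lemma identifies the leading term of the error. Put $\eta_j=y_j(1-pqy_j^2)^{-1/2}$, so that $|y_j|\le|\eta_j|\le2|y_j|$. Define

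$$k(p,\eta,t)=p\exp\Big\{\frac{itq\eta}{\sqrt{1+q\eta^2}}+\frac{t^2q\eta^2}{2(1+q\eta^2)}\Big\}+qe^{-itp\eta}-1,$$

$$\ell(u,t)=\begin{cases}\exp\Big\{\dfrac{itu}{\sqrt{1+u^2}}+\dfrac{t^2u^2}{2(1+u^2)}\Big\}-1,&p\le q,\\[2mm] e^{-itu}-1,&p>q,\end{cases}$$

$$\Lambda(t)=\sum_{j=1}^nk(p,\eta_j,t)+itm+\frac{\gamma t^2}2+p_*\sum_{j\in J}\ell(u_j,t).$$

LEMMA 2.3. *Consider a sequence of populations with $D\to0$ and $w^{-2}=o(D)$. Let $\omega$ be a fixed real $C^\infty$ function with compact support in $(0,1)$, and let $f(v)=\int\omega(t)e^{t^2/2+itv}dt$. Then*

$$\mathbf Ef(R)-\mathbf Ef(Z)=\int\omega(t)\Lambda(t)\,dt+o(D).$$

PROOF OF THE UPPER BOUND IN THEOREM 2.1. We may assume $D\le1/10$. Since the population may be replaced by its negative, it suffices to estimate $\mathbf P\{R>x\}-\mathbf P\{Z>x\}$ for $x\ge0$.

Fix a $C^\infty$ function $0\le\beta\le1$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Put

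$$g(v)=\sqrt{1+\gamma+v},\qquad W=S+m-xg(Q),\qquad W_0=Z+m-xg(0).$$

On the support of $\beta$ we have $g\ge0.7$ and $|g'|\le1$, and the higher derivatives of $g$ are bounded by constants depending only on their order. By (2.5)–(2.7), we have to prove that

$$\Delta:=\big|\mathbf E\beta(Q)\mathbb I_{W>0}-\mathbf P\{W_0>0\}\big|\ll D+\tau. \tag{2.11}$$

Introduce the finite measures

$$\Gamma(A)=\mathbf E\beta(Q)e^W\mathbb I_{W\in A},\qquad \Gamma_0(A)=\mathbf Ee^{W_0}\mathbb I_{W_0\in A}.$$

By (2.10), $M(1,0)\ll1$. So both measures have mass $O(e^{-x/2})$. The density of $\Gamma_0$ is $O(e^{-x})$. Put

$$H=\min\big\{\tau^{-1},\ (32(1+x)^2D)^{-1}\big\}.$$

If $H<1$, then $\Delta\ll e^{-x/2}\ll(1+x)^{-2}\ll D$. Assume therefore that $H\ge1$.

We use Selberg's functions [see Vaaler (1985)]. The indicator of a bounded interval has an integrable majorant and an integrable minorant, each at $L^1$ distance $2\pi/H$ from it and each with Fourier transform supported in $[-H,H]$. Fourier inversion gives

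$$|(\Gamma-\Gamma_0)(0,l]|\ll(1+l)\int_{-H}^H|\hat\Gamma(t)-\hat\Gamma_0(t)|\,dt+e^{-x}H^{-1}.$$

We have $\Delta=|\int_0^\infty e^{-l}(\Gamma-\Gamma_0)(0,l]\,dl|$ and $e^{-x}H^{-1}\ll D+\tau$. Hence (2.11) will follow from

$$|\hat\Gamma(t)-\hat\Gamma_0(t)|\ll D(1+|t|)^{-2},\qquad|t|\le H. \tag{2.12}$$

Let $z=1+it$, and write

$$\beta(v)e^{-zxg(v)}=\int\varphi(s)e^{isv}ds,\qquad \varphi(s)=\frac1{2\pi}\int\beta(v)e^{-xg(v)}e^{-i(txg(v)+sv)}dv.$$

Then

$$\hat\Gamma(t)-\hat\Gamma_0(t)=e^{zm}\int\varphi(s)\big(M(z,s)-e^{z^2/2}\big)\,ds. \tag{2.13}$$

We split this integral at $|s|=s_*:=2(1+|t|)(1+x)$.

For $|s|>s_*$, the phase $txg(v)+sv$ has first derivative at least $|s|/2$ in modulus, and higher derivatives of order $O(|s|)$. Seven integrations by parts give $|\varphi(s)|\ll e^{-x/2}|s|^{-7}$. Moreover,

$$|M(z,s)-e^{z^2/2}|\ll r^4D.$$

This follows from (2.8) if $r^4D\le c_1$, and from $|M(z,s)|\le M(1,0)\ll1$ otherwise. As $r\ll|s|$, this range contributes $O(Ds_*^{-2})$ to (2.13).

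For $|s|\le s_*$ we use $|\varphi(s)|\ll e^{-x/2}$. The choice of $H$ gives $s^2D\le(1+|t|)/4$ and $\rho(t)\ge|t|-4$. By (2.10), $|M(z,s)|\ll e^{-|t|/16}$. Using this bound when $r^4D>c_1$, and (2.8) otherwise, we get

$$|M(z,s)-e^{z^2/2}|\ll r^4De^{-|t|/16}.$$

As $r\ll s_*$, this range contributes $O(Ds_*^5e^{-x/2-|t|/16})$. The two estimates yield (2.12). $\square$

PROOF OF THE LOWER BOUND IN THEOREM 2.1. If the bound fails, there is a sequence of populations with $\delta_N'+w^{-2}=o(D)$. As $D\le1$, Lemma 2.2 shows that $D\to0$. Passing to a subsequence, we assume that $p\to p_0\in[0,1]$, and we put $q_0=1-p_0$. Since $|\mathbf Ef(R)-\mathbf Ef(Z)|\le\delta_N'\int|f'|$, Lemma 2.3 gives

$$\int\omega\operatorname{Re}\Lambda\,dt=o(D),\qquad\int\omega\operatorname{Im}\Lambda\,dt=o(D) \tag{2.14}$$

for every admissible $\omega$.

The function $k$ is real analytic near $[0,1]\times[-2,2]\times[0,1]$ and vanishes for $p=0$ and $p=1$. Hence $k/(pq)$ is smooth on this set. Expansion in $\eta$ gives, uniformly on it,

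$$\operatorname{Im}k=pq\Big\{\eta^3\Big(-\frac{qt}2+\frac{(1+q)t^3}6\Big)+O(\eta^4)\Big\},\qquad \operatorname{Re}k=pq\,\eta^4h(p,\eta,t). \tag{2.15}$$

Here $h$ is continuous. With $v=\eta/\sqrt{1+\eta^2}$,

$$h(p,0,t)=-\frac{pqt^2}2+\frac{(1-3q^2)t^4}{24},$$

$$h(0,\eta,t)=\frac{e^{t^2v^2/2}\cos tv-1}{\eta^4},\qquad h(1,\eta,t)=\frac{\cos t\eta-1+t^2\eta^2/2}{\eta^4}.$$

We first show that $D_0+D_4=o(D)$. By (2.14), it suffices to find a nonzero $\omega\ge0$ on whose support $\operatorname{Re}\Lambda$ eventually has constant sign and modulus at least $c(D_0+D_4)$, with $c>0$ fixed along the sequence.

*Case $0<p_0<1$.* Eventually $J$ is empty, so $D_0=\gamma=0$. Also $\max\eta_j^4\ll D/(pq)\to0$. Since $h(p_0,0,t)<0$ for small $t>0$, any $\omega$ supported at such points will do.

*Case $p_0=0$.* Here eventually $\gamma=0$. For $|s|\le1$ we have $\log\cos s\le-s^2/2-s^4/12$, and therefore $e^{s^2/2}\cos s-1\le-s^4/13$. Thus $h(0,\eta,t)<0$ for $|\eta|\le2$ and $0<t<1$, and $\operatorname{Re}\ell(u_j,t)\le-t^4/52$ for $j\in J$. Since $D_0\le p|J|$ and $h$ is uniformly continuous, any $\omega$ will do.

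*Case $p_0=1$.* Now $h(1,\eta,t)>0$ for $|\eta|\le2$ and $0<t<1$. The remaining terms of $\operatorname{Re}\Lambda$ add up to

$$q\sum_J\big(\cos tu_j-1+t^2u_j^2/2\big)\gg t^4q\sum_Ju_j^2\ge t^4D_0.$$

Again any $\omega$ will do.

So $D_0+D_4=o(D)$. By (2.6), (2.15) and $\eta_j^3=y_j^3+O(y_j^4)$, uniformly for $0<t<1$,

$$\operatorname{Im}\Lambda(t)=tm+\Big(-\frac{qt}2+\frac{(1+q)t^3}6\Big)pq\sum_jy_j^3+o(D).$$

Choose $\omega$ in (2.14) with $\int t\omega\,dt=0$ and $\int t^3\omega\,dt=1$. This gives $D_3=o(D)$. A second choice, with $\int t\omega\,dt=1$, gives $m=o(D)$, and so $D_1=o(D)$. Altogether $D=o(D)$, which is impossible. $\square$

**3. Auxiliary results.**

PROOF OF LEMMA 2.1. Put $\psi(v)=pe^{qv}+qe^{-pv}$ and $a_j=zy_j+isqy_j^2$. Then $|a_j|\le r|y_j|$ and $|\operatorname{Re}a_j|\le1$. Like Höglund (1978) and Bloznelis (1999), we start from the formula of Erdős and Rényi (1959), obtained by conditioning independent Bernoulli variables on their sum:

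$$M(z,s)=\frac1I\int_{-\pi}^\pi\prod_j\psi(a_j+i\theta)\,d\theta,\qquad I=\int_{-\pi}^\pi\psi(i\theta)^nd\theta=2\pi\binom nNp^Nq^{n-N}. \tag{3.1}$$

By Stirling's formula, $I\gg w^{-1}$.

In the strip $|\operatorname{Re}v|\le1$, all derivatives of $\psi$ of positive order are at most $6pq$ in modulus, and $|\psi(v)-1|\le e\,pq|v|^2/2$. So on the convex set

$$\Omega=\{v:\ |\operatorname{Re}v|\le1,\ pq|v|^2\le1/6\}$$

the function $K=\log\psi$ is analytic, and its first four derivatives are $O(pq)$. We have $K(0)=K'(0)=0$, $K''(0)=pq$ and $K'''(0)=pq(q-p)$. Also,

$$|\psi(i\theta)|\le1-pq\theta^2/5\le e^{-pq\theta^2/5},\qquad|\theta|\le\pi. \tag{3.2}$$

Let $r^4D\le c_1$. Then $r^2\le w$, by (2.1). Since $pqy_j^2\le D^{1/2}/2$, the points $i\theta$ and $a_j+i\theta$ lie in $\Omega$ for $|\theta|\le1/2$. For such $\theta$ define

$$F(\theta)=\sum_j\big(K(a_j+i\theta)-K(i\theta)\big).$$

We have $pq|\sum a_j|\le r$ and $pq\sum|a_j|^2\le r^2$. Expanding each summand to first order in $a_j$, we see that $F$, $F'$ and $F''$ are $O(r^2)$. Consequently,

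$$e^{F(\theta)-F(0)}=1+\theta F'(0)+O\big(r^4\theta^2e^{cw|\theta|}\big).$$

Multiply by $\psi(i\theta)^n$ and integrate over $|\theta|\le1/2$. By (3.2), the remainder contributes $O(r^4w^{-3})$. The linear term contributes $O(r^2w^{-3})$, because $|\psi(i\theta)-\psi(-i\theta)|\ll pq|\theta|^3$, and hence

$$|\psi(i\theta)^n-\psi(-i\theta)^n|\ll w^2|\theta|^3e^{-w^2\theta^2/10}.$$

For $1/2<|\theta|\le\pi$ we use $|\psi(a_j+i\theta)|\le1-pq/20+6pq|a_j|$ and $pq\sum|a_j|\le rw\le w^{3/2}$. As $|F(0)|\ll w$, we get

$$\Big|e^{-F(0)}\prod_j\psi(a_j+i\theta)\Big|+|\psi(i\theta)|^n\ll\exp\{-w^2/20+cw^{3/2}\}\ll w^{-3}.$$

Substitution in (3.1) yields

$$M(z,s)=e^{F(0)}\big(1+O(r^4w^{-2})\big). \tag{3.3}$$

Furthermore,

$$F(0)=\frac{pq}2\sum a_j^2+\frac{pq(q-p)}6\sum a_j^3+O(r^4D_4)=\frac{z^2}2+O\big(r^4(D_3+D_4)\big). \tag{3.4}$$

Since $w^{-2}\le D$, this proves (2.8).

Let us prove (2.9). Take $z=it$. If $r^4D\le c_1$, put $\chi_j=K(a_j)+t^2pqy_j^2/2$. Then $M_j=e^{-t^2/2+\chi_j}$, and $\sum\chi_j=O(r^4D)$ by (3.4). As $|\chi_j|\ll r^3pq|y_j|^3$,

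$$\sum|\chi_j|^2\ll r^6D_4\max_jpqy_j^2\le r^6D^{3/2}\le1.$$

Therefore $\exp\{\sum\chi_j\}=1+\sum(e^{\chi_j}-1)+O(r^6D^{3/2})$, and (3.3) gives (2.9). If $r^4D>c_1$, use $|M_j-e^{-t^2/2}|\ll r^2pqy_j^2$. The left side of (2.9) is then $O(r^2)$, and $r^2\ll r^8D^{3/2}$.

Let us prove (2.10). For real $v$ and $|y|\le1$,

$$\frac{|\psi(y+iv)|^2}{\psi(y)^2}=1-\frac{2pqe^y(1-\cos v)}{(q+pe^y)^2}\le\exp\Big\{-\frac23pq(1-\cos v)\Big\}.$$

Also $\prod\psi(y_j)\ll1$. Put $v_j=ty_j+sqy_j^2$, and write $n^{-1}\sum e^{iv_j}=\lambda e^{i\theta_0}$ with $0\le\lambda\le1$. Then

$$pq\sum_j\big(1-\cos(v_j+\theta)\big)=w^2\big(1-\lambda\cos(\theta+\theta_0)\big)\ge\frac{w^2}2(1-\lambda)+\frac{w^2}4\big(1-\cos(\theta+\theta_0)\big).$$

Integrating in (3.1), we obtain $|M(1+it,s)|\ll\exp\{-w^2(1-\lambda)/6\}$. Finally, (2.2) implies

$$\rho(t)\le2w^2(1-\lambda)+pq\sum_j|e^{itu_j}-e^{iv_j}|^2\le2w^2(1-\lambda)+s^2D_4+4D_0.$$

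This proves (2.10). $\square$

PROOF OF LEMMA 2.2. It suffices to show that every subsequence has a further subsequence along which $D\to0$. So we pass to subsequences freely, and assume $p\to p_0$. Put $q_0=1-p_0$.

In this proof $u_j$, $y_j$ and $J$ are defined with a trial scale $b'$ in place of $b$. It is enough to choose $b'$ so that

$$pq\sum y_j^2\to1,\quad pq\sum y_j\to0,\quad pq\sum y_j^4\to0,\quad p\sum_J\min\{1,qu_j^2\}\to0. \tag{3.5}$$

Indeed, (3.5) implies $pq\,\#\{j:|u_j|>1/2\}\to0$. Hence $pq\sum_{|u_j|\le\theta}u_j^2=1+\theta^2o(1)$, uniformly in $\theta\ge1/2$, and so $b/b'\to1$. Replacing $b'$ by $b$ rescales the $u_j$ by $1+o(1)$. It can move into or out of $J$ only units with $1/2<|u_j|<2$, each of which contributes $O(pq)$ to the sums. Thus $D_0+D_1+D_4\to0$, and $D_3\to0$ by (2.1).

Note also that (1.5) implies (3.5) with $b'=\sigma w$.

We shall use the coupling of Hájek (1960). Order the units at random, and let $N'$ be an independent binomial$(n,p)$ variable. Let $\nu_j$ mark the first $N$ units and $\varepsilon_j$ the first $N'$. The $\varepsilon_j$ are independent Bernoulli$(p)$ variables, and $\mathbf E(N'-N)^2=w^2$. Given $N'$, the two sets differ by a simple random sample of size $|N'-N|$. So, for real $a_j$ with average $\bar a$,

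$$\mathbf E\Big(\sum a_j(\varepsilon_j-\nu_j)\Big)^2\le\frac wn\sum a_j^2+w^2\bar a^2,\qquad \mathbf E\sum|a_j||\varepsilon_j-\nu_j|\le\frac wn\sum|a_j|. \tag{3.6}$$

*Case $p_0=1$.* The nonnegative variable $1-\sum X_i^2/(n\sigma^2)$ has mean $q\to0$. Hence $\sum X_i/(\sigma w)$, like $R$, is asymptotically standard normal. Hájek's (1960) theorem states that, when $N\to\infty$ and $n-N\to\infty$, this is equivalent to (1.5). So (3.5) holds.

*Case $0<p_0<1$.* Normalize and order the population so that $\sum x_j^2=1$ and $|x_1|\ge|x_2|\ge\cdots$. We may assume that $x_j\to\xi_j$ for each $j$. Put $v_0=1-\sum\xi_j^2\ge0$. By (3.6),

$$\Big(\sum X_i,\ \sum X_i^2\Big)=\Big(\sum x_j(\varepsilon_j-p),\ \sum x_j^2\varepsilon_j\Big)+o_P(1).$$

This pair converges in distribution to

$$A=\sum\xi_j(\varepsilon_j'-p_0)+\sqrt{p_0q_0v_0}\,Z,\qquad B=\sum\xi_j^2\varepsilon_j'+p_0v_0,$$

where the $\varepsilon_j'$ are Bernoulli$(p_0)$ variables, independent of each other and of $Z$. [Limits of this form also appear in Chen, Kiesel and Woody (2026).] To see the convergence, let $l\to\infty$ so slowly that $\sum_{j\le l}|x_j-\xi_j|+l|p-p_0|\to0$. The first $l$ units produce the two series. The others satisfy $x_j^2\le1/l$, and Lindeberg's theorem and Chebyshev's inequality apply to them.

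Suppose that $v_0=0$ and only finitely many $\xi_j$ are nonzero. Then $(A,B)$ has an atom with $B>0$. This is incompatible with a continuous limit law for $R$. Therefore $B>0$ almost surely, and $A/\sqrt{q_0B}$ is standard normal.

For $\lambda>0$, let $\mathbf E_\lambda$ be expectation under the probability measure with density proportional to $e^{-\lambda B}$. Under it the $\varepsilon_j'$ and $Z$ remain independent, and $Z$ keeps its law. The success probabilities become $\pi_j\le p_0$, with strict inequality when $\xi_j\ne0$. If $\xi_1\ne0$, then

$$\mathbf E_\lambda A^2\ge\sum\xi_j^2\pi_j(1-\pi_j)+p_0q_0v_0>q_0\mathbf E_\lambda B.$$

Multiply by $\mathbf Ee^{-\lambda B}$ and integrate over $\lambda>0$. We get $\mathbf E(A^2/B)>q_0$, a contradiction. Hence $\max|x_j|\to0$. Since $\sigma w=\sqrt{pq}$ is bounded away from zero, (1.5) holds, and so does (3.5).

*Case $p_0=0$.* After coupling, this case concerns an infinitesimal independent array, and is covered in substance by Mason (2005) and Li et al. (2026). We give a direct proof. Its use of the second and fourth moments follows Giné, Götze and Mason (1997).

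For $p\le1/4$ and $N\ge2$, a set of at most $1/p$ units is missed by the sample with probability at least $(1-2p)^{1/p}\ge1/16$. As $\mathbf P\{R=0\}\to0$, eventually more than $1/p$ of the $x_j$ are nonzero. So we can choose $b'$ such that

$$G=p\sum_j\min\{1,u_j^2\}\,\delta_{u_j}$$

is a probability measure; here $\delta_u$ is the unit mass at $u$. Then $p|J|\le1$ and

$$\sum y_j\nu_j=p\sum y_j+O_P(1),\qquad\sum y_j^2\nu_j=O_P(1).$$

The sample misses $J$ with probability at least $1/16$, and $R$ is tight. It follows that $p\sum y_j$ is bounded.

Apply (3.6) with $a_j=y_j$, $y_j^2$ and $\mathbb I_{j\in J}$, and note that $w/N\to0$. We find that $\varepsilon_j=\nu_j$ on $J$ with probability tending to one, and that

$$\Big(\sum u_j\nu_j,\ \sum u_j^2\nu_j\Big)=\Big(\sum u_j\varepsilon_j,\ \sum u_j^2\varepsilon_j\Big)+o_P(1). \tag{3.7}$$

The measures $G$ are tight. Otherwise, along a subsequence, $p\,\#\{j:|u_j|>L\}\ge\kappa>0$ for some $L\to\infty$. With probability at least $\kappa q^{|J|}-o(1)\ge\kappa/4-o(1)$, the sample then contains exactly one unit of $J$, and that unit has $|u_j|>L$. On this event $|R|=1+o_P(1)$, contradicting the continuity of the limit law.

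Put $\chi(u)=\max\{-1,\min\{1,u\}\}$. We may now assume that $G\to G_\infty$ weakly and $p\sum\chi(u_j)\to d$. Let $v_0=G_\infty\{0\}$, and let $\Pi(du)=G_\infty(du)/\min\{1,u^2\}$ on $u\ne0$. For real $t$ and $\operatorname{Re}\lambda\ge0$, the transform $\mathbf E\exp\{it\sum u_j\varepsilon_j-\lambda\sum u_j^2\varepsilon_j\}$ equals

$$\exp\Big\{p\sum_j\big(e^{itu_j-\lambda u_j^2}-1\big)+O_{t,\lambda}(p)\Big\}.$$

Hence the pairs (3.7) converge in distribution to a pair $(A,B)$ with

$$\mathbf Ee^{itA-\lambda B}=\exp\Big\{itd-v_0\Big(\frac{t^2}2+\lambda\Big)+\int\big(e^{itu-\lambda u^2}-1-it\chi(u)\big)\Pi(du)\Big\}. \tag{3.8}$$

Thus $B=v_0+\sum\zeta_i^2$, where the $\zeta_i$ form a Poisson process with intensity $\Pi$.

Suppose that $v_0=0$ and $\Pi$ is finite. Then $\Pi\ne0$, and $A=d'+\sum\zeta_i$ for a constant $d'$. If $d'\ne0$, the event of no Poisson points contradicts the tightness of $R$. If $d'=0$, the event of exactly one point forces an atom at $1$ or $-1$ in the limit law of $R$. Both are impossible. So $B>0$ almost surely, and $A/\sqrt B$ is standard normal.

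Define $\mathbf E_\lambda$ as before, put $\mathcal L(\lambda)=\mathbf Ee^{-\lambda B}$, and let $m_l(\lambda)$ be the cumulants of $A$ under $\mathbf E_\lambda$. By (3.8), they are finite and continuous for $\lambda>0$, and

$$\mathbf E_\lambda B=m_2,\qquad\mathbf E_\lambda B^2=m_2^2+m_4,\qquad m_4=\int u^4e^{-\lambda u^2}\Pi(du).$$

Consequently,

$$0=\mathbf E(A^2/B)-1=\int_0^\infty\mathcal L\,(\mathbf E_\lambda A^2-\mathbf E_\lambda B)\,d\lambda=\int_0^\infty\mathcal L\,m_1^2\,d\lambda.$$

So $m_1\equiv0$, and therefore $\mathbf E_\lambda A^4=m_4+3m_2^2$. This gives

$$0=\mathbf E(A^4/B^2)-3=\int_0^\infty\lambda\mathcal L\,(\mathbf E_\lambda A^4-3\mathbf E_\lambda B^2)\,d\lambda=-2\int_0^\infty\lambda\mathcal L\,m_4\,d\lambda.$$

Hence $\Pi=0$ and $d=m_1=0$. In other words, $G\to\delta_0$ and $p\sum\chi(u_j)\to0$. These two relations imply (3.5). $\square$

PROOF OF LEMMA 2.3. In this proof constants may depend on $f$, which is a Schwartz function. By (2.8), $(S,Q)\to(Z,0)$ in distribution.

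We first remove the exceptional units. For $j\in J$, let $A_j$ be the event that $j$ is exceptional. If $j$ is the only exceptional unit, then $R=R^{(j)}$, where

$$R^{(j)}=\frac{S+m+u_j}{\sqrt{1+Q+qu_j^2}}\quad(p\le q),\qquad R^{(j)}=\frac{S+m-u_j}{\sqrt{1+\gamma+Q-qu_j^2}}\quad(p>q).$$

Since $\mathbf P(A_i\cap A_j)\le p_*^2$ for $i\ne j$, (2.6) gives

$$\mathbf Ef(R)=\mathbf Ef(R_0)+p_*\sum_J\mathbf E\big(f(R^{(j)})-f(R_0)\mid A_j\big)+O(D^2). \tag{3.9}$$

A sample conditioned on $A_j$ can be obtained from an unconditioned one by exchanging $j$, if necessary, with a randomly chosen unit $i$ of the opposite status. The index $i$ is uniform over the other $n-1$ units, so $\mathbf Ey_i^2\le2w^{-2}$. As $y_j=0$, the exchange alters $S$ by at most $|y_i|$ and $Q$ by at most $y_i^2$. Thus $(S,Q)\to(Z,0)$ in distribution also given $A_j$, uniformly in $j\in J$.

Put $R_j^*=(Z+u_j)/\sqrt{1+u_j^2}$ if $p\le q$, and $R_j^*=Z-u_j$ if $p>q$. Whenever $J$ is nonempty, $p_*\le2D$. Also $m$ and $\gamma$ tend to zero. Since $f'(v)$ and $vf'(v)$ are bounded,

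$$|f(\xi/\lambda)-f(\xi'/\lambda')|\ll|\xi-\xi'|/\lambda+|\log(\lambda/\lambda')|,\qquad\lambda,\lambda'>0.$$

It follows that the conditional expectation in (3.9) equals $\mathbf Ef(R_j^*)-\mathbf Ef(Z)+o(1)$, uniformly in $j$. Hence

$$\mathbf Ef(R)=\mathbf Ef(R_0)+p_*\sum_J\big(\mathbf Ef(R_j^*)-\mathbf Ef(Z)\big)+o(D). \tag{3.10}$$

We turn to $\mathbf Ef(R_0)$. By Hoeffding [(1963), Theorem 4], the expectation of a continuous convex function of a sample sum does not decrease on passing to sampling with replacement. Therefore, for $\lambda>0$,

$$\mathbf Ee^{-\lambda(1+Q)}\le(\mathbf Ee^{-\lambda qY^2})^N\le e^{-\lambda+\lambda^2D/2}.$$

Taking $\lambda=1/(2D)$ gives $\mathbf P\{Q<-1/2\}\le e^{-1/(8D)}=o(D)$. For fixed $L\ge1$, (2.5) gives $\mathbf P\{Q>L\}\le2D/L^2$.

Let $0\le\beta_L\le1$ be a $C^\infty$ function, equal to $1$ on $[-1/2,L]$ and supported in $[-3/4,L+1]$. Put

$$f_L(\xi,v)=\beta_L(v)f\big(\xi/\sqrt{1+v}\big).$$

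Expand $\beta_L(Q)f(R_0)$ to first order in $m$ and $\gamma$. The remainder is $O(D^2)$, and the two coefficients are bounded continuous functions of $(S,Q)$. We obtain

$$\mathbf Ef(R_0)=\mathbf Ef_L(S,Q)+m\,\mathbf Ef'(Z)-\frac\gamma2\,\mathbf EZf'(Z)+O(D/L^2)+o(D), \tag{3.11}$$

where the constant in $O(D/L^2)$ does not depend on $L$.

The function $f_L$ is a Schwartz function on $\mathbb R^2$. By Fourier inversion and (2.9),

$$\mathbf Ef_L(S,Q)-\mathbf Ef(Z)=\sum_j\big(\mathbf Ef_L(S_j,Q_j)-\mathbf Ef(Z)\big)+O_L(D^{3/2}+w^{-2}). \tag{3.12}$$

The last term is $o(D)$. Since $-1/4\le Q_j\le1$, we have $f_L(S_j,Q_j)=f(R_j)$, where

$$R_j=\frac{S_j}{\sqrt{1+Q_j}}=\begin{cases}(Z+q\eta_j)/\sqrt{1+q\eta_j^2},&\varepsilon=1,\\ Z-p\eta_j,&\varepsilon=0.\end{cases}$$

In particular, the sum in (3.12) does not depend on $L$. Direct calculation gives

$$e^{t^2/2}\mathbf Ee^{itR_j}-1=k(p,\eta_j,t),\qquad e^{t^2/2}\mathbf Ee^{itR_j^*}-1=\ell(u_j,t),$$

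$$\mathbf Ef'(Z)=\int it\,\omega(t)\,dt,\qquad\mathbf EZf'(Z)=-\int t^2\omega(t)\,dt.$$

Combining (3.10)–(3.12), we find

$$\limsup D^{-1}\Big|\mathbf Ef(R)-\mathbf Ef(Z)-\int\omega\Lambda\,dt\Big|\ll L^{-2}.$$

Since $L$ is arbitrary, the lemma follows. $\square$
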